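# Branching on piecewise linear functions: Size trade-offs and the power of one general integer variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much larger branch-and-bound trees must become when piecewise linear functions are formulated with few integer variables. Our measure is the worst-case overhead over SOS2 branching on problems with $n$ univariate functions of $d$ pieces each. For binary formulations we determine the base of the exponential growth in $n$ up to a constant factor, for every number of variables. Up to polynomial factors, formulations with $\log_2 d$ binary variables lose $(\log_2 d)^n$, and all formulations with fewer than $d-1$ lose at least $2^n$. One general integer variable removes this barrier. Every function with $b$-bit data has an ideal formulation with one general integer variable, $O(nb^5)$ binary variables, and polynomial overhead. This construction extends to a full trade-off, and we prove a lower bound that matches it up to polylogarithmic factors in the exponent when $b=\Theta(\log d)$. We also show that the zig-zag formulation of Huchette and Vielma can be exponentially better than any binary formulation with fewer than $d-1$ variables, and exponentially worse than SOS2 branching.

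## 1. Introduction

Take an optimization problem in which $n$ univariate piecewise linear functions, each with $d$ pieces, are linked by linear constraints. The classical way to solve it is SOS2 branching (Beale and Tomlin 1970), which splits the domain of a function at a breakpoint and convexifies the graph on each side. The incremental mixed-integer programming (MIP) formulation `Inc` (Markowitz and Manne 1957, Padberg 2000) produces the same subproblems through ordinary variable branching, using $d-1$ binary variables. Logarithmic formulations (Vielma et al. 2010, Vielma and Nemhauser 2011, Vielma 2018) give an equally strong linear programming (LP) relaxation with $\lceil\log_2 d\rceil$ binary variables, but their branches can be much weaker (Yıldız and Vielma 2013).

Huchette and Vielma (2023) sought a formulation that is small, strong, and good for branching all at once. Their zig-zag formulation `ZZI` uses logarithmically many *general* integer variables. Its branches divide the pieces as those of `Inc` do, although the resulting relaxations are weaker. They evaluate it through single branching steps and computational experiments, and they propose general integer formulations as a subject for further research. This leaves two questions. Can a small formulation match SOS2 branching over an entire tree? Can general integer variables achieve something here that no binary encoding can?

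The closest theoretical work compares particular encodings. Yıldız and Vielma (2013) do so for disjunctions. Owen and Mehrotra (2002) and Dash et al. (2018) show that specific binarizations of integer variables can enlarge or shrink trees. Huchette and Vielma (2017) obtain very small formulations by replacing variable branching with customized disjunctions. We know of no earlier trade-off that covers all formulations of a piecewise linear function, nor of a formulation with $o(d)$ integer variables and a polynomial guarantee against SOS2 branching.

We answer both questions in terms of the *overhead* of a formulation: the worst-case ratio between its smallest tree and the smallest SOS2 tree. Our contributions are as follows.

1. **For binary formulations: An exponential loss, with its base determined up to a constant.** Let $\kappa$ be the least $k$ with $\sum_{i\le k}\binom ri\ge d$. In Section 3 we show that the best overhead with $r$ binary variables lies between $\Omega(\kappa^n/(n^2\log d))$ and $(18\kappa)^n$. Every binary formulation with fewer integer variables than `Inc` therefore loses an exponential factor.

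2. **With one general integer variable: Polynomial overhead.** In Section 4 we construct, for every function with $b$-bit data and every $F\ge1$, an ideal formulation with one general integer variable and $O(Fb^5)$ binary variables. Its overhead is $(2Fb)^{O(\lceil n/F\rceil)}$, which is polynomial for $F=n$. The function need not be concave, and the linking constraints are arbitrary. For $d=2^n$ and $b=O(n)$, polynomially many integer variables thus achieve what takes $2^n-1$ binary ones.

3. **For all formulations: A nearly matching lower bound.** In Section 5 we show that integer variables with $B\ll d$ bits of total range have overhead $2^{\Omega(n/B)}/(n+1)$, already for the interpolant of $-x^2$. We also show that our construction must depend on the function values and on $b$.

4. **For the zig-zag formulation: Two separations and a repair.** In Section 6 we separate `ZZI` exponentially from all small binary formulations and from SOS2 branching. Two additional integer variables with very large ranges reduce its overhead to $O(\log d)$, up to any positive optimality tolerance.

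These results concern trees without cutting planes or presolve. The lower bounds hold for every variable selection rule. The upper bounds describe explicit trees, which a solver's default rule need not find. The formulation of Section 4 is smaller than `Inc` only when $d$ is large, and we make no computational claims for it.

## 2. Piecewise linear functions and branch-and-bound trees

Write $[n]=\{1,\dots,n\}$. Let $f$ be continuous and piecewise linear, with breakpoints $t_0<\dots<t_d$ and graph $\operatorname{gr}(f)$. We consider problems of the form

$$
\min\{\,c\cdot(x,z,w) : (x,z,w)\in X,\ \ (x_j,z_j)\in\operatorname{gr}(f_j)\ \ \forall j\in[n]\,\},\tag{1}
$$

where $X$ is a polyhedron and some components of $w$ may be required to be integer.

A *formulation* of $f$ is a polyhedron $Q$ in variables $(x,z,\lambda,y)$ whose points with $y\in\mathbb Z^r$ project onto $\operatorname{gr}(f)$. Such a point is a *lift* of $(x,z)$, and $y$ is its *code*. The formulation is *binary* if $0\le y\le1$ on $Q$. It is *ideal* if $y$ is integral at every extreme point of $Q$. Each function in (1) is formulated with its own variables $\lambda$ and $y$.

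We treat trees as certificates, as in Basu et al. (2023). A *tree* branches on disjunctions $v\le m$ or $v\ge m+1$, where $v$ is an integer variable and $m\in\mathbb Z$. Its *size* is its number of leaves. It *proves* the bound $\beta\in\mathbb R\cup\{+\infty\}$ if every leaf LP has value at least $\beta$, where an infeasible LP has value $+\infty$.

An *SOS2 tree* uses no formulation. Each node specifies bounds on $w$ and, for each $j$, an interval $I_j$ between two breakpoints of $f_j$. Its LP requires $(x_j,z_j)$ to lie in the convex hull of the graph over $I_j$. A node branches on an integer component of $w$ or splits some $I_j$ at an interior breakpoint.

**Definition 1.** The *overhead* of given formulations of $f_1,\dots,f_n$ is the least $\Phi$ with the following property. For every problem (1) on these functions and every SOS2 tree of size $L$ proving a bound $\beta$, the formulations admit a tree of size at most $\Phi L$ proving $\beta$.

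Thus `Inc` has overhead 1. We will use the following form of LP duality.

**Lemma 1.** *Take a leaf of an SOS2 tree proving $\beta$, and let $X'$ be $X$ together with the leaf's bounds on $w$. There are affine functions $\varphi_j$, each nonnegative on the graph of $f_j$ over $I_j$, such that one of the following inequalities holds throughout $X'$:*

$$
c\cdot(x,z,w)\ge\beta+\sum_j\varphi_j(x_j,z_j),\qquad\text{or}\qquad \sum_j\varphi_j(x_j,z_j)\le-1 .
$$

*Proof.* Take optimal dual multipliers if the leaf LP is feasible, and Farkas multipliers otherwise. Let $\varphi_j\ge0$ be the resulting combination of the inequalities describing the $j$th convex hull. ∎

Our constructions use the standard disaggregated formulation (see Vielma et al. 2010). Divide the domain into intervals called *cells*, with $f$ affine on each. Give each cell $u$ an integer code $H_u$, in such a way that the coordinates taking only the values 0 and 1 already distinguish the cells. The formulation is

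$$
(x,z,y)=\sum_u\sum_{t\in\operatorname{ext}(u)}\lambda_{u,t}\,(t,f(t),H_u),\qquad \sum_{u,t}\lambda_{u,t}=1,\qquad\lambda\ge0,\qquad y\text{ integer}.\tag{2}
$$

A cell *survives* at a node if its code agrees with all binary variables fixed there. Only surviving cells can carry weight in (2). In particular, an integral $y$ selects a single cell, so (2) is valid. It is ideal because $\lambda$ is a unit vector at every extreme point.

## 3. Formulations with binary variables

For $d\ge2$ and $r\ge\log_2d$, define

$$
\kappa(r,d)=\min\Big\{k:\sum_{i=0}^k\binom ri\ge d\Big\}.
$$

We have $\kappa\le\lceil\log_2d\rceil$, with equality when $d=2^r$. Moreover, $\kappa\ge2$ exactly when $r<d-1$.

**Theorem 1.** *Let $f$ have $d$ pieces, and let $\kappa=\kappa(r,d)$.*

*(a) Every binary formulation of $f$ with $r$ integer variables has overhead $\Omega(\kappa^n/(n^2\log d))$ on $n$ copies of $f$.*

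*(b) Some ideal binary formulation of $f$ with at most $r$ integer variables has overhead at most $(18\kappa)^n$ for every $n$.*

Part (a) allows any number of continuous variables and constraints. We prove it here, and prove part (b) in Appendix A.

### 3.1. A breakpoint that is expensive to branch on

Fix a binary formulation. Let $\mu_i$ be the midpoint of $[t_{i-1},t_i]$, and fix a lift of $(\mu_i,f(\mu_i))$ with code $H_i$. Take $a\in[d-1]$ and a subcube $C$ of $\{0,1\}^r$. Let $k_a(C)$ be the least number of subcubes that avoid $H_{a+1}$ and cover $C\cap\{H_1,\dots,H_a\}$, or $\infty$ if there is no such cover.

The next lemma is a form of the Sauer-type bound for teaching sets of Samei et al. (2014).

**Lemma 2.** *There is an $a\in[d-1]$ with $k_a(\{0,1\}^r)\ge\kappa$.*

*Proof.* Suppose not. A subcube avoiding $H_{a+1}$ has a literal, $y_\ell$ or $1-y_\ell$, that vanishes on it and equals 1 at $H_{a+1}$. Multiplying the distinct literals obtained from a smallest cover gives a multilinear polynomial $P_{a+1}$ of degree less than $\kappa$. It vanishes at $H_1,\dots,H_a$ and equals 1 at $H_{a+1}$. Together with $P_1=1$, these $d$ polynomials are linearly independent. Hence $d\le\sum_{i<\kappa}\binom ri$, a contradiction. ∎

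Fix such an $a$. We call the lifts of $\mu_1,\dots,\mu_a$ *low*, and the lift of $\mu_{a+1}$ *high*.

### 3.2. A problem that repeats the expense $n$ times

Our problem asserts that copy $n$ is high and that every high copy points to an earlier high copy. This idea comes from pebbling formulas (Ben-Sasson et al. 2004). To prevent shortcuts through the pointers, we store them with the indexing device of Raz and McKenzie (1999).

Let $s\ge1$ and $m\ge2$ be the least integers with $2^s\ge\log_2d$ and $2^m\ge n$. Then $2^s\ge\kappa$. Give each copy $j$ a *register* of binary variables, consisting of an $s$-bit key and $2^s$ words of $m$ bits each. The key selects a word, whose value is the *pointer* of $j$.

For a key value $e$ and a word value $\pi$, let $\delta_{j,e,\pi}$ be the $\ell_1$ distance from the key and word $e$ of register $j$ to the bit pattern $(e,\pi)$. This is an affine function of $s+m$ variables in $[0,1]$. With $\Delta=t_d-t_0$, impose the following for all $j,e,\pi$:

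$$
\begin{aligned}
x_\pi&\ge\mu_{a+1}-\Delta\,\delta_{j,e,\pi}&&\text{if }1\le\pi<j,\\
x_j&\le\mu_a+\Delta\,\delta_{j,e,\pi}&&\text{otherwise},\\
x_n&\ge\mu_{a+1}.
\end{aligned}\tag{3}
$$

A constraint with $\delta_{j,e,\pi}\ge1$ is satisfied by all points of the domain.

**Proposition 1.** *An SOS2 tree of size $n2^{s+m}+1=O(n^2\log d)$ proves that (3) is infeasible.*

*Proof.* For $j=1,\dots,n$, split copy $j$ at $t_a$ and continue in the left child. In the right child, branch on the key of register $j$ and then on the selected word. Each of the $2^{s+m}$ resulting leaves requires either $x_\pi>t_a$ for some $\pi<j$, or $x_j<t_a$. Both are impossible there. The final left child has $x_n\le t_a$ and is also infeasible. ∎

**Lemma 3.** *If at most $s$ bits of register $j$ are fixed, then it can be completed to have any pointer. Moreover, setting its free bits to $1/2$ makes every $\delta_{j,e,\pi}$ at least 1.*

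*Proof.* If $q$ key bits are fixed, then $2^{s-q}$ keys remain available and at most $s-q$ words contain a fixed bit. Some available key therefore selects an entirely free word. For the second claim, each $\delta_{j,e,\pi}$ involves at least $m\ge2$ free bits. ∎

**Proposition 2.** *With the given binary formulation, every tree proving that (3) is infeasible has at least $\kappa^n$ leaves.*

*Proof.* We may assume that each branching fixes a free binary variable. At a node, let $q_j$ be the number of fixed bits of register $j$. Let $C_j$ be the subcube of codes allowed for copy $j$, and put $k_j=k_a(C_j)$.

A *position* at the node consists of an index $p\in[n]$, a set $O\subseteq[p-1]$ of *open* copies, and the following commitments, all consistent with the node.

- Each copy outside $O$ is committed to a low or high lift. Copies $p$ and $n$ are high.
- Each register $j\notin O\cup\{p\}$ is committed to binary values. Its pointer is 0 if $j$ is low, and names a high copy $i<j$ if $j$ is high.

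We also require $q_j\le s$ for $j\in O\cup\{p\}$, and $k_j\ge1$ for $j\in O$. The *weight* of the position is

$$
\Psi=2^{s-q_p}\prod_{j\in O}\min\{k_j,2^{s-q_j}\}.
$$

At the root, $p=n$ and $O=[n-1]$ give $\Psi\ge\kappa^n$. We show by induction on the subtree that a node with a position of weight $\Psi$ has at least $\Psi$ leaves below it.

First apply the following moves for as long as possible. Both use Lemma 3, and neither decreases $\Psi$.

1. If an open copy $j$ contributes the factor 1, commit it to a low lift with code in $C_j$. Complete its register with pointer 0 and remove $j$ from $O$.
2. If move 1 does not apply, $q_p=s$, and $O\ne\emptyset$, let $i=\max O$. Since $k_i\ge2$, the subcube $C_i$ contains $H_{a+1}$. Commit $i$ to the high lift and complete register $p$ with pointer $i$. Remove $i$ from $O$ and replace $p$ by $i$.

If now $\Psi=1$, there is nothing to prove. Otherwise $q_j<s$ for every $j\in O\cup\{p\}$. The node LP is feasible: use the commitments, give each open copy a low lift with code in $C_j$, and set all remaining free register bits to $1/2$. So the node branches, and there are three cases.

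- If the branching variable is committed, one child inherits the position with the same weight.
- If it belongs to a register in $O\cup\{p\}$, both children inherit positions of weight at least $\Psi/2$.
- If it belongs to the code of an open copy $j$, it splits $C_j$ into $C^0$ and $C^1$, and $k_j\le k_a(C^0)+k_a(C^1)$. Each child with $k_a(C^i)\ge1$ inherits a position, and these weights sum to at least $\Psi$.

The induction hypothesis finishes each case. ∎

Propositions 1 and 2 prove Theorem 1(a).

The dependence of (3) on the formulation can be removed. Introduce binary variables $\tau_1,\dots,\tau_{d-1}$ with sum 1, and replace $\mu_a$ and $\mu_{a+1}$ by $\sum_i\mu_i\tau_i$ and $\sum_i\mu_{i+1}\tau_i$. The SOS2 tree grows by a factor of at most $d$. Committing to $\tau_a=1$ in the proof above shows that this one problem is hard for every binary formulation with $r$ variables.

## 4. Formulations with one general integer variable

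We say that $f$ has *$b$-bit data* if its breakpoints are integers in $[0,2^b]$ and its values there are integers of absolute value at most $2^b$. Rational data can be scaled to this form.

**Theorem 2.** *Let $F\ge1$ be an integer. Every function with $d$ pieces and $b$-bit data has an ideal formulation with*

- *one general integer variable, which takes values in $[0,2^b)$;*
- *at most $r=O(Fb^5)$ binary variables;*
- *$O(bd)$ nonnegative continuous variables and at most $r+4$ equations.*

*For any $n$ such functions, these formulations have overhead at most $(2ebrF)^{\lceil n/F\rceil}$. If $n\le F$, the overhead is at most $1+2brn$.*

A general integer variable can easily divide the pieces at any breakpoint. The difficulty is that a bound on it constrains only an average.

**Example 1.** Let $f$ take the values $0,4,7,9,10$ at $0,1,2,3,4$. Include in (2) a variable $y_0$ that equals $0,1,2,3$ on the four pieces. The branch $y_0\le1$ selects the first two pieces, on whose convex hull $z\ge\frac72x$. Yet its LP contains the point $(x,z,y_0)=\frac23(0,0,0)+\frac13(4,10,3)$, which violates this inequality.

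Repairing this defect separately for each function multiplies the number of leaves $n$ times over. However, Lemma 1 only asks for $\sum_j\varphi_j\ge0$. We will arrange that each binary branch either removes cells on which $\varphi_j$ is negative, or makes $\varphi_j$ large enough to offset $F$ other functions.

### 4.1. Separating families

A *dyadic interval* is an interval $[i2^\ell,(i+1)2^\ell]\subseteq[0,2^b]$ with integers $i,\ell\ge0$. As cells we take the maximal dyadic intervals contained in a single piece of $f$. There are at most $2b$ cells per piece. For an affine function $\varphi$ on $\mathbb R^2$ and a cell $u$, write

$$
\varphi(u)=\min_{x\in u}\varphi(x,f(x)).
$$

**Definition 2.** A family $\mathcal A$ of sets of cells is *$F$-separating* if the following holds. Let $I$ be an interval that is a union of cells, let $\varphi$ be affine and nonnegative on the graph over $I$, and let $h$ be a cell with $\varphi(h)<0$. Then some $A\in\mathcal A$ contains $h$ and satisfies

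$$
\varphi(u)>F\,|\varphi(h)|\qquad\text{for every }u\in A\text{ with }u\subseteq I .
$$

The family of all singletons is $F$-separating, but it has at least $d$ members. The main geometric step is that far fewer sets suffice.

**Proposition 3.** *Every function with $b$-bit data has an $F$-separating family of size $O(Fb^5)$.*

We first derive Theorem 2 from this proposition.

### 4.2. The formulation and its trees

Call the left endpoint of a cell its *address*. We use (2) with a code consisting of

- the address $y_0$, which is the general integer variable;
- the $b$ binary digits of the address;
- a membership indicator $y_A$ for each $A$ in the family $\mathcal A$ of Proposition 3.

*Proof of Theorem 2.* Validity, idealness and the size bounds follow from Section 2 and Proposition 3.

Take an SOS2 tree proving $\beta$. Copy it, replacing each split at a breakpoint $t$ by the branching $y_0\le t-1$ or $y_0\ge t$. Consider one leaf. If $I_j=[\alpha_j,\alpha_j']$, the address variable of function $j$ is now confined to $[\alpha_j,\alpha'_j-1]$. Take the $\varphi_j$ from Lemma 1. It suffices to extend this leaf by a small subtree in whose leaves every LP solution satisfies $\sum_j\varphi_j\ge0$.

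For each function $j$ and each set $A$ in its family, define the *price*

$$
p(j,A)=\min\{\varphi_j(u):u\in A,\ u\subseteq I_j\}\in[0,\infty].
$$

List all pairs $(j,A)$ of positive price in nonincreasing order of price. Put $q=\lceil n/F\rceil$. Initially all functions are *unsettled*. Go through the list, skipping pairs whose function is settled, and branch on $y_A$ for the current pair $(j,A)$.

- In the child $y_A=0$, continue with the list.
- In the child $y_A=1$, branch on the address digits of function $j$, most significant first. Stop when the allowed block of addresses is contained in or disjoint from $[\alpha_j,\alpha'_j-1]$. At most two blocks of each length need further branching, so there are at most $2b$ outcomes. A disjoint outcome is infeasible, because all surviving addresses violate the same bound on $y_0$. In any other outcome, all surviving cells belong to $A$ and lie in $I_j$, so $\varphi_j\ge p(j,A)$ on the LP. Declare $j$ *settled* and continue with the list.

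A path ends when its LP is infeasible, when $q$ functions are settled, or when the list is exhausted.

Suppose a feasible path ends by settling its $q$th function at price $p$, which is then finite. Every settled function has $\varphi_j\ge p$. Let $j$ be unsettled, and let $h$ be a surviving cell with $\varphi_j(h)<0$. By Definition 2, $h$ belongs to a set of price greater than $F|\varphi_j(h)|$. All sets of function $j$ with price greater than $p$ have had their indicators fixed to zero. Since $h$ survives, $F|\varphi_j(h)|<p$. Hence $\varphi_j\ge-p/F$ on the LP, and

$$
\sum_j\varphi_j\ge qp-np/F\ge0 .
$$

If instead the list is exhausted, the same argument shows that no cell with $\varphi_j(h)<0$ survives. Every $\varphi_j$ is then nonnegative on the LP.

It remains to count leaves. A leaf is determined by the triples $(j,A,\text{outcome})$ at which its path chose $y_A=1$. There are at most $q$ such triples, and their indices $j$ are distinct. The subtree therefore has at most

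$$
\sum_{i=0}^q\binom ni(2br)^i\le\Big(\frac{en}{q}\Big)^q(2br)^q\le(2ebrF)^q
$$

leaves. For $q=1$ the sum equals $1+2brn$. ∎

The variable $y_0$ is an integer combination of the address digits. Deleting it changes neither the LP bound nor idealness, but it leaves a binary formulation, to which Theorem 1(a) applies.

### 4.3. Constructing small separating families

The cells that we must avoid are grouped by their dyadic distance from $h$. A few groups can be excluded by a few address digits. If there are many groups, then they determine the line $\varphi=0$ almost completely, and only $O(F)$ cases remain to be distinguished.

*Proof of Proposition 3.* If $F>2^b$, the singletons suffice, so assume $F\le2^b$. A cell with $\varphi(h)<0$ lies outside $I$. We construct sets for the case where $h$ is to the left of $I$, and obtain the others by the reflection $x\mapsto2^b-x$. For the definitions below, extend $f$ continuously by constants to all of $[0,2^b]$.

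**The sets.** For $0\le\ell<b$, call a cell $u$ *$\ell$-left* if it lies in the left half of a dyadic interval of length $2^{\ell+1}$. Denote that left half by $L_\ell(u)$ and the right half by $R_\ell(u)$. For each set $\Lambda$ of at most four levels, include in the family

$$
A_\Lambda=\{u: u\text{ is }\ell\text{-left for all }\ell\in\Lambda\}.
$$

Next take $\Lambda=\{\ell_1<\ell_2<\ell_3<\ell_4\}$, a number $\sigma\in\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$, and a cell $u\in A_\Lambda$. The intervals $L_{\ell_1}(u),R_{\ell_1}(u),\dots,R_{\ell_4}(u)$ appear in this order from left to right. Let $J$ be the smallest interval containing $R_{\ell_1}(u)$ and $R_{\ell_3}(u)$. Let $g$ be the convex envelope of $\sigma f$ on $J$. Write $R_{\ell_2}(u)=[\omega,\omega+2^{\ell_2}]$, and let $T$ be the affine function that agrees with $g$ at these two endpoints. Define

$$
\chi_u(x)=\sigma f(x)-T(x)+2F\,\frac{x-\omega}{2^{\ell_2}} .
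$$

For fixed $\Lambda$ and $\sigma$, this function depends on $u$ only through $L_{\ell_1}(u)$. For every integer $\theta\in[-6F,0]$, include in the family

$$
A_{\Lambda,\sigma,\theta}=\Big\{u\in A_\Lambda:\min_{x\in u}\chi_u(x)<\theta\Big\}.
$$

**The number of sets.** Membership of $u$ is decided by the signs of $\chi_u(x)-\theta$ at its two endpoints. At either endpoint we can write

$$
\chi_u(x)-\theta=|\sigma|\psi+\zeta .
$$

Here $\zeta=2F(x-\omega)/2^{\ell_2}-\theta$ is a multiple of $2^{-b}$ with $|\zeta|\le6F$, and $\psi$ depends on $\sigma$ only through its sign. The number $\psi$ arises from the data by a bounded number of linear interpolations and extrapolations at integer points. It is therefore rational, with numerator and denominator of absolute value at most $2^{O(b)}$.

Consequently there is an absolute constant $C$ such that, for each sign of $\sigma$, the set $A_{\Lambda,\sigma,\theta}$ does not vary over $|\sigma|\ge2^{Cb}$, nor over $0<|\sigma|\le2^{-Cb}$. Only $O(b)$ values of $\sigma$ are needed. With $O(b^4)$ choices of $\Lambda$ and $6F+1$ choices of $\theta$, the family has $O(Fb^5)$ members.

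**Separation.** Take $I$, $\varphi$ and $h$ as in Definition 2, with $h$ to the left of $I$. Scale $\varphi$ by a positive factor so that $1\le|\varphi(h)|<2$ and its $z$-coefficient $\sigma$ is zero or a signed power of two. Write

$$
\hat\varphi(x)=\varphi(x,f(x))=\sigma f(x)+\gamma(x),
$$

where $\gamma$ is affine. Let $K$ be the set of cells $u\subseteq I$ with $\varphi(u)\le2F$. It suffices to find a member of the family that contains $h$ and is disjoint from $K$.

For $u\in K$, the smallest dyadic interval containing both $h$ and $u$ has $h$ in its left half and $u$ in its right half. If its length is $2^{\ell+1}$, call $\ell$ the *level* of $u$. Then $h$ is $\ell$-left, $u$ is not, and $u\subseteq R_\ell(h)$. If the set $\Lambda$ of levels occurring in $K$ has at most four elements, then $A_\Lambda$ is the required set.

Otherwise let $\Lambda=\{\ell_1<\dots<\ell_4\}$ consist of the four largest levels. Use the objects $J,g,T,\omega$ defined for $h$, and put $W=L_{\ell_1}(h)$. The set $K$ has a cell in $W$, because a fifth level occurs. It also has a cell in $R_{\ell_4}(h)$. Since $I$ is an interval, $J\subseteq I$.

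The convex envelope of $\hat\varphi$ on $J$ is $g+\gamma$, which is thus nonnegative. It is at most $2F$ at some point of $R_{\ell_1}(h)$ and at some point of $R_{\ell_3}(h)$. By convexity it is at most $2F$ throughout $R_{\ell_2}(h)$. So $T+\gamma$ takes values in $[0,2F]$ at both $\omega$ and $\omega+2^{\ell_2}$. The affine function

$$
E(x)=\chi_h(x)-\hat\varphi(x)=2F\,\frac{x-\omega}{2^{\ell_2}}-(T+\gamma)(x)
$$

therefore has slope in $[0,4F/2^{\ell_2}]$, and $E(\omega)\in[-2F,0]$. Hence $E$ is nondecreasing, and $-6F\le E\le0$ on $W\subseteq[\omega-2^{\ell_2},\omega]$.

Let $\xi$ be the right endpoint of $h$, and set $\theta=\lfloor E(\xi)\rfloor\in[-6F,0]$. Then

$$
\min_{x\in h}\chi_h(x)\le\varphi(h)+E(\xi)\le E(\xi)-1<\theta,
$$

so $h\in A_{\Lambda,\sigma,\theta}$. A cell of $K$ whose level lies in $\Lambda$ does not belong to $A_\Lambda$. Any other $u\in K$ lies in $W$, to the right of $h$. For such a cell $\chi_u=\chi_h$, and on $u$ we have $\chi_u=\hat\varphi+E\ge E(\xi)\ge\theta$. Thus $A_{\Lambda,\sigma,\theta}$ is disjoint from $K$. ∎

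## 5. Lower bounds for general integer formulations

Suppose the integer variable $y_k$ ranges over an interval of integer length $U_k$. We say that the formulation uses $B=\sum_k\lceil\log_2(U_k+1)\rceil$ *bits*. The formulation of Theorem 2 uses $O(Fb^5)$ bits.

In this section the breakpoints are $0,1,\dots,d$. A formulation is *data-independent* if it formulates the SOS2 constraint on multipliers $\lambda_0,\dots,\lambda_d$ without reference to $f$, and then sets $(x,z)=\sum_v\lambda_v(v,f(v))$.

**Theorem 3.** *Consider formulations with at most $B\ge1$ bits, where $d\ge8B+4$. In each case below there is a problem on $n$ copies of $f$, with no variables $w$, whose optimal value 0 is proved by an SOS2 tree of size $n+1$.*

*(a) For $f(v)=-v^2$ and any formulation, proving even the bound $-nd^2/(144B)$ takes at least $2^{n/(38B)}$ leaves.*

*(b) For any data-independent formulation, there is a strictly concave choice of values $f(v)$, with $O(\log nd)$ bits, for which proving the bound 0 takes at least $2^n$ leaves.*

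*(c) For $f(v)=-(2n+2)^v$ and any formulation, proving the bound 0 takes at least $2^n$ leaves.*

*Proof.* Fix a lift of each point $(v,f(v))$, with code $H_v$. In case (b), choose these codes independently of $f$. Put $D=\lfloor d/(4B+2)\rfloor\ge2$.

For each coordinate $k$ and each sign, the integer $\max_{v\le a}\pm(H_{v,k}-H_{0,k})$ lies in $[0,U_k]$ and is nondecreasing in $a$. As $a$ grows, the binary lengths of all these integers increase at most $2B$ times in total. Consider the $2B+2$ indices $d,d-D,\dots,d-(2B+1)D$, all of which are at least $d/2$. Two consecutive ones, $a$ and $a+D$, give the same binary lengths. Between them no maximum more than doubles. Therefore

$$
\tfrac12(H_0+H_{a+D})\ \text{ lies in every axis-parallel box containing }H_0,\dots,H_a.\tag{4}
$$

Let $S$ be the secant of $f$ through $0$ and $a+1$, and consider

$$
\min\ \sum_j\big(z_j-S(x_j)\big)\quad\text{subject to}\quad x_j\le a,\ \ (x_j,z_j)\in\operatorname{gr}(f)\quad\forall j\in[n].
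$$

For concave $f$ the optimal value is 0. Splitting each function in turn at $a+1$ proves this with $n+1$ leaves, since every right child is infeasible.

Take $\Gamma,\eta>0$ such that $f(v)-S(v)\le\Gamma$ for $v\le a$ and $f(a+D)-S(a+D)\le-2\eta$. Consider a tree proving the bound $-\varepsilon$. Call a copy *intact* at a node if its bounds admit all of $H_0,\dots,H_a$.

Walk down from the root, keeping at least one of these codes admissible for every copy. When a branching divides the codes of an intact copy, choose a child by a fair coin. At any other branching, choose deterministically a child that preserves this invariant and keeps intact copies intact. A leaf at which $s$ copies are no longer intact is reached with probability either 0 or $2^{-s}$.

At a reached leaf, give each of these $s$ copies an admissible lift with $v\le a$. Give each intact copy the average of the lifts of $0$ and $a+D$. This point is feasible by (4) and because $(a+D)/2\le d/2\le a$. Hence $s\Gamma-(n-s)\eta\ge-\varepsilon$. As the probabilities sum to 1, the tree has at least

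$$
2^{\lceil(n\eta-\varepsilon)/(\Gamma+\eta)\rceil}\tag{5}
$$

leaves.

In case (a), $f(v)-S(v)=v(a+1-v)$. We may take $\Gamma=d^2/4$. Since $D-1\ge(D+1)/3\ge d/(18B)$, we may take $\eta=d^2/(72B)$. With $\varepsilon=n\eta/2$, the exponent in (5) is at least $n/(36B+2)\ge n/(38B)$.

For the other cases, note that (5) equals $2^n$ when $\varepsilon=0$ and $\eta\ge n\Gamma$. In case (b), the index $a$ does not depend on $f$, so we may choose

$$
f(v)=-v^2-nd^2\max\{0,v-a-1\}.
$$

Then $\Gamma=d^2/4$ and $\eta=nd^2/2$ are valid. In case (c), put $M=2n+2$ and $\Gamma=M^{a+1}$. Since $a+D\le2(a+1)$,

$$
f(a+D)-S(a+D)\le-M^{a+2}+2M^{a+1}=-2n\Gamma,
$$

so $\eta=n\Gamma$ is valid. ∎

Let $\Phi$ be the best overhead attainable with $B$ bits for the interpolant of $-x^2$. For a suitable constant $C$ and $C\log^5d\le B\le(d-4)/8$, Theorems 2 and 3(a) give

$$
\frac{n}{38B}-\log_2(n+1)\ \le\ \log_2\Phi\ \le\ O\Big(\Big(1+\frac{n\log^5d}{B}\Big)\log B\Big).
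$$

The trade-off is thus determined up to polylogarithmic factors. Part (b) shows that the codes in Theorem 2 must depend on the function values. Part (c) shows that $b$ cannot be replaced by $\log d$.

The proof of (a) uses only convexity of $Q$ and the existence of integral lifts of the points $(v,-v^2)$. It therefore also applies to MIP relaxations of a square, such as the one of Beach et al. (2022).

## 6. Branching behavior of the zig-zag formulation

Let $d=2^\rho$. For a positive integer $u$, let $\nu(u)=k$ if $u$ is an odd multiple of $2^{k-1}$. Let $c^-_{v,k}$ count the integers $u$ with $0<u<v$ and $\nu(u)=k$. Define $c^+_{v,k}$ likewise with $0<u\le v$. With breakpoints indexed from zero, the formulation `ZZI` of Huchette and Vielma (2023) is

$$
\sum_{v=0}^dc^-_{v,k}\lambda_v\le y_k\le\sum_{v=0}^dc^+_{v,k}\lambda_v\quad\forall k\in[\rho],\qquad y\in\mathbb Z^\rho,\tag{6}
$$

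where $\lambda$ lies in the unit simplex and $(x,z)=\sum_v\lambda_v(t_v,f(t_v))$.

For $a\in[d-1]$ and $k=\nu(a)$, *branching at $a$* creates the left branch $y_k\le c^-_{a,k}$ and the right branch $y_k\ge c^+_{a,k}=c^-_{a,k}+1$.

**Lemma 4.** *A node containing the left branch at $a$ can be extended by a subtree with at most $\rho+1$ leaves, in each of which every LP solution has $\operatorname{supp}(\lambda)\subseteq[0,a]$. The same holds for the right branch and $[a,d]$.*

*Proof.* Suppose the support is confined to a dyadic interval with midpoint $v$. No other positive integer $u$ in that interval has $\nu(u)=\nu(v)$. By (6), branching at $v$ confines the support to one half of the interval in each child.

Start from $[0,d]$ and keep bisecting the interval that has $a$ in its interior. This creates at most $\rho+1$ leaves, each with support in $[0,a]$ or in $[a,d]$. In the latter case, the left branch at $a$ excludes every $v>a$, because $c^-_{v,\nu(a)}>c^-_{a,\nu(a)}$. The argument for the right branch is symmetric. ∎

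**Corollary 1.** *Let $d$ be a power of two.*

*(a) For every binary formulation with $r<d-1$ integer variables, some problem needs at least $2^n$ leaves with that formulation and only $O(n^2\log^2d)$ leaves with `ZZI`. If $r=\log_2d$, it needs at least $(\log_2d)^n$.*

*(b) For $d\ge512$, some problem needs at least $2^n$ leaves with `ZZI` and only $n+1$ with SOS2 branching.*

*Proof.* For (a), copy the tree of Proposition 1, branching at $a$ in place of each split at $t_a$. Each leaf contradicts the side chosen for a single copy, so Lemma 4 closes it with at most $\rho+1$ leaves. Proposition 2 gives the lower bounds. For (b), apply Theorem 3(b), noting that `ZZI` uses $\rho(\rho+1)/2$ bits. ∎

Finally, we show that Theorem 3(a) must count bits rather than variables. For an integer $M\ge2$, add to (6) two integer variables $y^+$ and $y^-$ satisfying

$$
0\le y^+-\sum_vM^v\lambda_v\le1,\qquad 0\le y^--\sum_vM^{d-v}\lambda_v\le1.\tag{7}
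$$

The formulation remains valid, since suitable integers exist for every $\lambda$. Its LP relaxation is the convex hull of the sets $\{\mathbf e^v\}\times C_v$, where $C_v$ is the integral box obtained by setting $\lambda=\mathbf e^v$ in (6) and (7). It is therefore ideal, with $\rho+2$ integer variables and $2\rho+4$ general inequalities.

**Theorem 4.** *Suppose an SOS2 tree of size $L$ proves $\beta$ for a problem whose functions have $2^\rho$ pieces, and let $\varepsilon>0$. For all sufficiently large $M$, formulation (6)–(7) admits a tree of size at most $(2\rho+3)L$ proving $\beta-\varepsilon$.*

*Proof.* Replace each split at $t_a$ by branching at $a$. In the left child, branch further on $y^+\le M^a+1$ or $y^+\ge M^a+2$. The second alternative implies $\sum_vM^v\lambda_v>M^a$, so Lemma 4 closes it with at most $\rho+1$ infeasible leaves. The first implies $\sum_{v>a}\lambda_v\le2/M$, and we continue the simulation there. Treat the right child symmetrically, using $y^-$.

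The resulting tree has at most $L+2(\rho+1)(L-1)$ leaves. At a leaf corresponding to an SOS2 leaf, function $j$ puts weight at most $4/M$ on breakpoints outside $I_j$. The functions of Lemma 1 then satisfy $\sum_j\varphi_j\ge-C/M$, where $C$ depends on the problem and the SOS2 tree but not on $M$. Any $M$ with $C/M<\min\{1,\varepsilon\}$ suffices. ∎

The coefficients in (7) are too large for floating-point solvers. Theorem 3 shows that this is not an artifact of the construction: a data-independent formulation with this guarantee needs $\Omega(d)$ bits.

## Appendix A. Proof of Theorem 1(b)

We encode each digit of the piece number incrementally. The same encoding appears in bitmap indexing (Chan and Ioannidis 1998) and as the compact order encoding in satisfiability (Tanjo et al. 2011).

Take integers $q\ge2$ and $k$ with $q^k\ge d$. Number the pieces $0,\dots,d-1$ using $k$ digits in base $q$. For each digit position and each $i\in[q-1]$, introduce a binary variable indicating that the digit is at least $i$. Apply (2) with these $k(q-1)$ variables and with the pieces as cells. For bookkeeping, attach the unused numbers $d,\dots,q^k-1$ to the last piece. They receive no multipliers.

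A *block* is the set of numbers with a given prefix of digits. A *run* is a union of consecutive children of one block. Decompose a proper subinterval $I$ of $\{0,\dots,q^k-1\}$ into runs by grouping its maximal blocks according to their parents. Treat the whole range as a single run. Each parent that occurs meets both $I$ and its complement. There are at most two such parents on each level and one on the top level, so there are at most $2k-1$ runs.

When $I$ is split, only the run straddling the split point changes, if there is one. Branching on its current digit detaches the children that lie wholly to the left or wholly to the right. If one child still straddles the point, regard it as the run of all its children and repeat. This produces exactly the runs of the two new intervals.

By induction, each node of an SOS2 tree is represented by one node for each choice of a run per function. At such a node, only the pieces in the chosen runs survive. Its LP is therefore at least as strong as that of the SOS2 node, and the overhead is at most $(2k-1)^n$.

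It remains to choose $k\le9\kappa$ with $k(q-1)\le r$. Put $s=r/\kappa\ge1$, so that $d\le\sum_{i\le\kappa}\binom ri\le(es)^\kappa$. If $s\le9$, take $q=2$ and $k=\lceil\log_2d\rceil\le r\le9\kappa$. Otherwise take $k=3\kappa$ and $q=\lfloor s/3\rfloor+1$. Then $k(q-1)\le r$ and $q^k\ge(s^3/27)^\kappa\ge(3s)^\kappa\ge d$. ∎
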